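\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\EEst}[2]{\mathbb{E}\left[{#1}\ \middle|\ {#2}\right]}
\newcommand{\One}[1]{\mathbbm{1}\{#1\}}
\newcommand{\FDP}{\textnormal{FDP}}
\newcommand{\cFDR}{\textnormal{cFDR}}
\newcommand{\sub}{\textnormal{sub}}
\newcommand{\hier}{\textnormal{hier}}
\newcommand{\loo}{\textnormal{loo}}
\newcommand{\ntest}{n_{\textnormal{test}}}
\renewcommand{\hat}{\widehat}

\title{A Short Proof of the Validity of Conformal e-values\\ for Hierarchical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal selection uses predictions to shortlist units with desirable unobserved outcomes, under a bound on the false discovery rate. For data that come in groups, Lee and Ren obtained such a bound from two statistics, the \emph{subsampling} and the \emph{hierarchical conformal e-value}. They prove validity separately for the two, each time by introducing an oracle threshold and relating it to the threshold in use. We give one short proof of both theorems, with no additional assumptions. Each calibration group takes a turn as the test group, and a single one-sided comparison bounds the resulting thresholds. The proof needs no oracle estimate of the false discovery proportion, no identity between thresholds, and no martingale. It also yields a deterministic e-value that is never smaller than the hierarchical one and can exceed it by an arbitrarily large factor.
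\end{abstract}

\section{Introduction}

Predictive models are often used to decide which compounds, patients or applicants deserve a closer look. Since each follow-up has a cost, one wants few of the selected candidates to be mistakes. The usual measure is the false discovery rate (FDR), the expected fraction of selected units whose outcomes miss the target. The conformal selection method of \citet{jin} controls it for any prediction model when the labeled and unlabeled units are exchangeable. It does so by passing conformal p-values to the procedure of \citet{bh}.

\subsection{Selection with hierarchical data}

Exchangeability of all units is implausible when patients share a hospital or measurements share a subject. It may still hold among groups, and among the members of each group. \citet{leeren} show that the natural p-value procedures can exceed the nominal FDR in this setting, and they propose two e-values instead. Their main result, Theorem~1, states that the subsampling conformal e-value is valid given the sizes of the test groups, so that the e-BH procedure controls the FDR given these sizes. Their Theorem~2 is the same statement for the hierarchical conformal e-value. This paper simplifies the proofs of both.

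\subsection{Our contributions}

\begin{itemize}
\item \emph{One proof for both e-values.} We replace the two oracle constructions of \citet{leeren} with a deterministic inequality, Lemma~\ref{lem:main}, whose proof has one displayed line. The full argument uses no external results. It allows ties, random group sizes, dependence between groups, infinite thresholds, and every value of the tuning parameter.
\item \emph{Consequences of the proof.} The same argument validates a larger version of the hierarchical e-value, one that can violate the oracle bound. It also covers the two theorems of \citet{leeren} on individual treatment effects.
\end{itemize}

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:warmup} recalls the e-values and their known proofs. Sections~\ref{sec:main} and~\ref{sec:ext} state the results, and Section~\ref{sec:disc} compares the arguments. The complete proof of the main theorem is in Sections~\ref{app:lemma} and~\ref{app:theorem} of the Appendix.

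\subsection{Notations}

Let $[n]=\{1,\dots,n\}$ and $a\vee b=\max(a,b)$. We set $\sup\varnothing=-\infty$ and $0/0=0$. Thresholds take values in $[-\infty,\infty]$.

\section{Problem setup}\label{sec:setup}

There are $K\ge1$ calibration groups followed by $M\ge 1$ test groups. Group $k$ is a vector $\tilde Z_k=(Z_{k,1},\dots,Z_{k,N_k})$ of random length $N_k\ge1$, where $Z_{k,i}=(X_{k,i},Y_{k,i})$ consists of features and a real outcome. Outcomes are observed only for $k\le K$.

\begin{assumption}[Hierarchical exchangeability]\label{asm}
\leavevmode
\begin{enumerate}
\item[(i)] The groups $\tilde Z_1,\dots,\tilde Z_{K+M}$ are exchangeable.
\item[(ii)] For each $k$, given $N_k$, permuting the units of group $k$ preserves the joint law of all the groups.
\item[(iii)] For each $k$, the size $N_k$ is independent of $(Z_{k,1},(\tilde Z_l)_{l\ne k})$.
\end{enumerate}
\end{assumption}

Conditions (i) and (ii) form the first part of Assumption~1 of \citet{leeren}. Condition (iii) follows from its second part by keeping only the first unit of group $k$.

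Fix a cutoff function $c$ and a score function $s$, both measurable and real-valued, and put $\hat V_{k,i}=s(X_{k,i},c(X_{k,i}))$. Selecting unit $i$ of test group $j$ is an error on the null event
\[
H_{j,i}=\{Y_{K+j,i}\le c(X_{K+j,i})\}.
\]
For a selection set $\cR$, the false discovery proportion and the conditional FDR are
\[
\FDP=\frac{\sum_{(j,i)\in\cR}\One{H_{j,i}}}{|\cR|\vee1},\qquad \cFDR=\EEst{\FDP}{N_{K+1:K+M}}.
\]

\subsection{Multiple testing with e-values}

A statistic $e_{j,i}\ge0$ is a \emph{conditional e-value} for $H_{j,i}$ if
\begin{equation}\label{eq:evalue}
\EEst{e_{j,i}\One{H_{j,i}}}{N_{K+1:K+M}}\le1.
\end{equation}
Let $\ntest=\sum_{j=1}^M N_{K+j}$. The e-BH procedure of \citet{wang} at level $\alpha$ finds the largest $r\in[\ntest]$ such that at least $r$ of the statistics satisfy $e_{j,i}\ge\ntest/(\alpha r)$, and selects the units that satisfy this inequality. If there is no such $r$, it selects nothing.

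\subsection{Related work}

Hierarchical exchangeability was studied for prediction sets by \citet{lbw}. Thresholded e-values of the kind considered here appear in \citet{renbarber} for knockoffs and in \citet{bashari} for novelty detection, where the analysis rests on martingales. \citet{leeren} work instead with a permutation-invariant oracle threshold. Such thresholds are also used by \citet{lpr} and by \citet{baijin}. \citet{sun} treat hierarchical data streams with different, rank-based e-values. We know of no later proof of the two theorems considered here.

The closest precedent for our argument is the leave-one-out analysis of the knockoff filter by \citet[Appendix~A]{bcs}. They also attach a threshold to each index and show that certain ratios sum to at most one, which they do by proving that the relevant thresholds coincide. We need only an inequality between thresholds, and this lets us treat the fractional counts in the hierarchical e-value as well.

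The other ingredients are known. Swapping test and calibration units underlies the reference sets of \citet{jinren}, and \citet[Lemma~3.1]{bairamdas} characterize validity under exchangeability through sums of held-out losses. The ratio of a nonnegative exchangeable score to the average score is the conformal, or soft-rank, e-value \citep{vovk,ramdas}. Our treatment of the test group's size adapts the within-group averaging in the proof of Theorem~2 of \citet{leeren}, and the final FDR bound is the argument of \citet{wang}.

\section{Warm-up}\label{sec:warmup}

\subsection{Review of the two conformal e-values}

We write the two constructions of \citet{leeren} in a common notation. For $t\in[-\infty,\infty]$, let
\[
f_{k,i}(t)=\One{\hat V_{k,i}<t,\ Y_{k,i}\le c(X_{k,i})},\qquad
R_j(t)=1\vee\sum_{l\in[M]\setminus\{j\}}\ \sum_{i=1}^{N_{K+l}}\One{\hat V_{K+l,i}<t}.
\]
Draw one unit from each group by setting $i_k^*=\lceil N_k\xi_k\rceil$, where the $\xi_k$ are i.i.d.\ uniform on $(0,1]$ and independent of the data. The draws from the test groups serve only in the proof. The constructions use the following group summaries $F_k$ and normalizers $\nu_j$:
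\begin{align*}
\text{subsampling:}\quad &F_k=f_{k,i_k^*}, &&\nu_j=\ntest;\\
\text{hierarchical:}\quad &F_k=\frac1{N_k}\sum_{i=1}^{N_k}f_{k,i}, &&\nu_j=\ntest-N_{K+j}.
\end{align*}
In either case, put $S=\sum_{k=1}^KF_k$. For a fixed $\tilde\alpha\in(0,1)$, define
\[
T_j^+=\sup\Big\{t\in\R:\frac{1+S(t)}{R_j(t)}\cdot\frac{\nu_j}{K+1}\le\tilde\alpha\Big\},\qquad
T_j^-=\sup\Big\{t\in\R:\frac{S(t)}{R_j(t)}\cdot\frac{\nu_j}{K+1}\le\tilde\alpha\Big\}.
\]
The two statistics, each computed with its own $F_k$ and $\nu_j$, are
\begin{equation}\label{eq:defs}
e^\sub_{j,i}=(K+1)\frac{\One{\hat V_{K+j,i}<T_j^+}}{1+S(T_j^+)},\qquad
e^\hier_{j,i}=(K+1)\frac{\One{\hat V_{K+j,i}<T_j^+}}{1+S(T_j^-)}.
\end{equation}

\subsection{Review of the oracle proofs}\label{sec:oracle}

The difficulty is that $T_j^\pm$ depend on the calibration groups and ignore the observations in test group $j$. The original proofs restore symmetry by changing the threshold.

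For $e^\sub_{j,i}$, they form an oracle FDP estimate with $f_{K+j,i}(t)$ in place of the constant $1$. An approximation argument for the suprema, run in both directions, shows that its threshold equals $T_j^+$ on the event $H_{j,i}\cap\{\hat V_{K+j,i}<T_j^+\}$. The oracle threshold is substituted on this event, the restriction $\hat V_{K+j,i}<T_j^+$ is dropped, and the denominator is rewritten in symmetric form. Exchangeability then applies.

For $e^\hier_{j,i}$, a second oracle uses $F_{K+j}(t)$ in place of the constant $1$. Its threshold $\tilde T_j$ is shown to lie between $T_j^+$ and $T_j^-$. This bounds the within-group average of $e^\hier_{j,i}\One{H_{j,i}}$ by
\begin{equation}\label{eq:oracle}
(K+1)\frac{F_{K+j}(\tilde T_j)}{F_{K+j}(\tilde T_j)+S(\tilde T_j)}.
\end{equation}

\subsection{Intuition behind our proof}

We keep the threshold rule as it is. Consider the subsampling e-value, and let each of the $K+1$ units take a turn as the test unit, with the remaining $K$ used for calibration. Call a unit \emph{flagged} if it is null and falls below the threshold on its own turn.

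Suppose the actual test unit is flagged. At every $t$ above its score, holding it out removes $1$ from the pooled null count, and no unit can remove more. Hence no other turn gives a higher threshold. If $w$ units are flagged, all of them therefore lie below the actual threshold, and the e-value is at most $(K+1)/w$. By symmetry, given $w$, the test unit is flagged with probability $w/(K+1)$. The product of these two numbers is $1$.

For the hierarchical e-value, swapping two groups lowers the calibration count by at most $1$. The threshold $T_j^-$ allows for this by omitting the constant $1$, so no turn gives a threshold above $T_j^-$.

\section{Main results}\label{sec:main}

\subsection{An inequality for held-out thresholds}

In the next lemma, index $0$ stands for the test group. The number $\tau_k$ is the threshold on the turn of group $k$, and $a_k$ is the error that group $k$ incurs on that turn.

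\begin{lemma}\label{lem:main}
Let $F_0,\dots,F_K:[-\infty,\infty]\to[0,1]$ be nondecreasing, and let $b:\R\to[0,\infty]$ be arbitrary. For $0\le k\le K$, put
\[
S_k=\sum_{0\le l\le K,\ l\ne k}F_l,\qquad \tau_k=\sup\{t\in\R:1+S_k(t)\le b(t)\},\qquad a_k=F_k(\tau_k).
\]
Suppose that either
\begin{enumerate}
\item[(a)] $F_0$ takes values in $\{0,1\}$ and $u=\tau_0$, or
\item[(b)] $u=\sup\{t\in\R:S_0(t)\le b(t)\}$.
\end{enumerate}
Then
\begin{equation}\label{eq:key}
\frac{a_0}{1+S_0(u)}\le\frac{a_0}{a_0+a_1+\dots+a_K}.
\end{equation}
\end{lemma}

The proof is in Section~\ref{app:lemma}.

\subsection{Selection with subsampling and hierarchical conformal e-values}

When the $a_k$ are exchangeable, the right side of~\eqref{eq:key} has mean at most $1/(K+1)$. Cases (a) and (b) then give Theorems~1 and~2 of \citet{leeren}, which we state together and prove in Section~\ref{app:theorem}.

\begin{theorem}\label{thm:main}
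Let Assumption~\ref{asm} hold, let $\alpha,\tilde\alpha\in(0,1)$, and let $(e_{j,i})$ be either of the two families in~\eqref{eq:defs}. Then every $e_{j,i}$ satisfies~\eqref{eq:evalue}, and the selection made by e-BH at level $\alpha$ has $\cFDR\le\alpha$.
\end{theorem}

\section{Extensions}\label{sec:ext}

\paragraph{A larger hierarchical e-value.}
Case (b) bounds every $\tau_k$ by the same threshold, but each can be given its own bound. With the hierarchical $F_k$ and $\nu_j$, define for $k\in[K]$
\[
T_{j,k}=\sup\Big\{t\in\R:\frac{1+S(t)-F_k(t)}{R_j(t)}\cdot\frac{\nu_j}{K+1}\le\tilde\alpha\Big\},\qquad
e^\loo_{j,i}=(K+1)\frac{\One{\hat V_{K+j,i}<T_j^+}}{1+\sum_{k=1}^KF_k(T_{j,k})}.
\]
This statistic uses only observed data and involves no randomization.

\begin{proposition}\label{prop:loo}
We always have $e^\loo_{j,i}\ge e^\hier_{j,i}$, and Theorem~\ref{thm:main} also holds for the family $(e^\loo_{j,i})$.
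\end{proposition}

The proof is in Section~\ref{app:loo}. Since e-BH is monotone in its inputs, the new selection set contains the old one. Section~\ref{app:example} gives data on which $e^\loo_{j,i}=K+1$ while $e^\hier_{j,i}<3$.

\paragraph{Individual treatment effects.}
Suppose the units $Z_{k,i}=(X_{k,i},Y_{k,i}(1),Y_{k,i}(0))$ satisfy Assumption~\ref{asm}, and $s$ is nondecreasing in its second argument. Take
\[
H_{j,i}=\{Y_{K+j,i}(1)\le Y_{K+j,i}(0)\},\quad \hat V_{k,i}=s(X_{k,i},Y_{k,i}(0)),\quad f_{k,i}(t)=\One{s(X_{k,i},Y_{k,i}(1))<t}.
\]
Then $\One{\hat V_{K+j,i}<t}\One{H_{j,i}}\le f_{K+j,i}(t)$. Equation~\eqref{eq:rewrite} in the proof of Theorem~\ref{thm:main} thus holds with $\le$ in place of $=$, and the rest of that proof is unchanged. This gives Theorems~5 and~6 of \citet{leeren}.

\section{Discussion}\label{sec:disc}

Our proof shares with the original ones the averaging by exchangeability and the e-BH bound. It removes the two oracle estimates, the two-sided identification of thresholds, the substitution on an event, and the separate sandwich argument. The comparison $\tau_k\le u$ does the work of all of these. The saving is greatest for the subsampling theorem. For the hierarchical theorem the original sandwich was already brief, and the gain is that no second argument is needed and that Proposition~\ref{prop:loo} follows.

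We have not revisited the results of \citet{leeren} on group-level nulls and covariate shift. Nor have we measured the power of $e^\loo_{j,i}$ in practice. It would be useful to know how much of the observed gap between the hierarchical and subsampling procedures it closes.

\begin{thebibliography}{99}

\bibitem[Bai and Jin(2026)]{baijin}
T.~Bai and Y.~Jin. Conformal selective prediction with general risk control. arXiv:2603.24704, 2026.

\bibitem[Bai and Ramdas(2026)]{bairamdas}
T.~Bai and A.~Ramdas. A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821, 2026.

\bibitem[Barber et~al.(2020)]{bcs}
R.~F. Barber, E.~J. Cand\`es, and R.~J. Samworth. Robust inference with knockoffs. \emph{Annals of Statistics}, 48(3), 2020.

\bibitem[Bashari et~al.(2023)]{bashari}
M.~Bashari, A.~Epstein, Y.~Romano, and M.~Sesia. Derandomized novelty detection with FDR control via conformal e-values. \emph{Advances in Neural Information Processing Systems}, 36, 2023.

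\bibitem[Benjamini and Hochberg(1995)]{bh}
Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society, Series B}, 57(1), 1995.

\bibitem[Jin and Cand\`es(2023)]{jin}
Y.~Jin and E.~J. Cand\`es. Selection by prediction with conformal p-values. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Jin and Ren(2024)]{jinren}
Y.~Jin and Z.~Ren. Confidence on the focal: conformal prediction with selection-conditional coverage. arXiv:2403.03868, 2024.

\bibitem[J.~Lee et~al.(2025)]{lpr}
J.~Lee, I.~Popov, and Z.~Ren. Full-conformal novelty detection. arXiv:2501.02703, 2025.

\bibitem[Y.~Lee et~al.(2023)]{lbw}
Y.~Lee, R.~F. Barber, and R.~Willett. Distribution-free inference with hierarchical data. arXiv:2306.06342, 2023.

\bibitem[Lee and Ren(2025)]{leeren}
Y.~Lee and Z.~Ren. Selection from hierarchical data with conformal e-values. arXiv:2501.02514, 2025.

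\bibitem[Ramdas and Wang(2024)]{ramdas}
A.~Ramdas and R.~Wang. Hypothesis testing with e-values. arXiv:2410.23614, 2024.

\bibitem[Ren and Barber(2024)]{renbarber}
Z.~Ren and R.~F. Barber. Derandomised knockoffs: leveraging e-values for false discovery rate control. \emph{Journal of the Royal Statistical Society, Series B}, 86(1), 2024.

\bibitem[Sun et~al.(2026)]{sun}
Z.~Sun, C.~Yu, R.~Ming, and B.~Jing. Conformal selection for hierarchical streaming data. arXiv:2611.26328, 2026.

\bibitem[Vovk(2020)]{vovk}
V.~Vovk. Conformal e-prediction. arXiv:2001.05989, 2020.

\bibitem[Wang and Ramdas(2022)]{wang}
R.~Wang and A.~Ramdas. False discovery rate control with e-values. \emph{Journal of the Royal Statistical Society, Series B}, 84(3), 2022.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Additional remarks}

\subsection{Measurability of the thresholds}

In the statistical setting, every threshold is defined by comparing left-continuous step functions with finitely many jumps. Its supremum can therefore be taken over rational $t$, so it is measurable.

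\subsection{Comparison with the oracle bound}\label{app:example}

Take $K\ge3$, $M=2$ and $\tilde\alpha=1/3$. Let every group have three units, exactly one of them null. Let all calibration scores equal $1$ and all test scores equal $0$. For $t>0$ we have $R_j(t)=\nu_j=3$, so each hierarchical threshold compares its numerator with $(K+1)/3$. Moreover, $S(t)=(K/3)\One{t>1}$. It follows that $T_j^+=T_{j,k}=1$ and $T_j^-=\tilde T_j=\infty$, and hence
\[
e^\loo_{j,i}=K+1,\qquad e^\hier_{j,i}=\frac{3(K+1)}{K+3}<3.
\]
The within-group average of $e^\loo_{j,i}\One{H_{j,i}}$ is $(K+1)/3>1$, whereas~\eqref{eq:oracle} equals $1$. Thus Proposition~\ref{prop:loo} cannot be obtained from the oracle bound~\eqref{eq:oracle}.

\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

We may assume $a_0>0$. For every $k\in[K]$ and every real $t>u$,
\[
1+S_k(t)\ \ge\ F_k(t)+S_k(t)\ =\ F_0(t)+S_0(t)\ >\ b(t).
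\]
The last inequality follows from the definition of $u$, because $F_0(t)\ge a_0=1$ in case (a) and $F_0(t)\ge0$ in case (b). Hence $\tau_k\le u$, and so $a_k\le F_k(u)$. Summing over $k\in[K]$ and adding $a_0\le1$ gives $a_0+\dots+a_K\le1+S_0(u)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

Fix an event $A=\{N_{K+1:K+M}=(n_1,\dots,n_M)\}$ of positive probability, and fix $j\in[M]$ and $i\in[n_j]$. Give group $K+j$ the label $0$. Let the constant $\nu$ be the value of $\nu_j$ on $A$, and set
\[
B=\{N_{K+l}=n_l\text{ for all }l\ne j\},\qquad b(t)=\tilde\alpha(K+1)R_j(t)/\nu,
\]
with $b\equiv\infty$ if $\nu=0$. Then $A=\{N_0=n_j\}\cap B$, and both $B$ and $b$ are determined by the other test groups. Use the notation of Lemma~\ref{lem:main} for $F_0,\dots,F_K$ and $b$, in case (a) for subsampling and in case (b) for the hierarchical construction. On $A$, definition~\eqref{eq:defs} reads
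\begin{equation}\label{eq:rewrite}
e_{j,i}\One{H_{j,i}}=(K+1)\,\frac{f_{0,i}(\tau_0)}{D},\qquad\text{where } D=1+S_0(u).
\end{equation}

\paragraph{Step 1: Draw the test unit at random.}
Let $W$ consist of all groups other than group $0$, together with $\xi_1,\dots,\xi_K$. It determines $B$, $\tau_0$ and $D$. By Assumption~\ref{asm}(ii) and (iii), for every possible size $m$ and every $r\le m$, the law of $(Z_{0,r},W)$ given $N_0=m$ equals the unconditional law of $(Z_{0,1},W)$. The law of $(Z_{0,i_0^*},W)$ is a mixture of these identical laws, so it equals each of them. Conditioning further on $B$ gives
\begin{equation}\label{eq:draw}
\EEst{\frac{f_{0,i}(\tau_0)}{D}}{A}=\EEst{\frac{f_{0,i_0^*}(\tau_0)}{D}}{B}=\EEst{\frac{a_0}{D}}{B}.
\end{equation}
The second equality is the definition of $F_0$ in case (a), and follows by integrating out $\xi_0$ in case (b).

\paragraph{Step 2: Exchange the groups.}
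By Assumption~\ref{asm}(i), permuting the pairs $(\tilde Z_k,\xi_k)_{0\le k\le K}$ preserves their joint law with the other test groups. Such a permutation fixes $B$ and $b$, and permutes $a_0,\dots,a_K$. Given $B$, the $K+1$ ratios $a_k/(a_0+\dots+a_K)$ therefore have the same mean. They sum to at most $1$, so Lemma~\ref{lem:main} yields
\[
\EEst{\frac{a_0}{D}}{B}\le\EEst{\frac{a_0}{a_0+\dots+a_K}}{B}\le\frac1{K+1}.
\]
Together with~\eqref{eq:rewrite} and~\eqref{eq:draw}, this proves~\eqref{eq:evalue}.

\paragraph{Step 3: Apply e-BH.}
Every selected unit has $e_{j,i}\ge\ntest/(\alpha|\cR|)$. Hence
\[
\FDP\le\frac{\alpha}{\ntest}\sum_{j=1}^M\sum_{i=1}^{N_{K+j}}e_{j,i}\One{H_{j,i}}.
\]
Given the test group sizes, the sum has $\ntest$ terms, each of mean at most $1$. Thus $\cFDR\le\alpha$. \qed

\subsection{Proof of Proposition~\ref{prop:loo}}\label{app:loo}

Since $1+S-F_k\ge S$, we have $T_{j,k}\le T_j^-$, and therefore $e^\loo_{j,i}\ge e^\hier_{j,i}$. For validity, keep the notation of Section~\ref{app:theorem}, but put
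\[
u_k=\sup\{t\in\R:1+S_0(t)-F_k(t)\le b(t)\},\qquad D=1+\sum_{k=1}^KF_k(u_k).
\]
On $A$ we have $u_k=T_{j,k}$, so the identity in~\eqref{eq:rewrite} holds for $e^\loo_{j,i}$ with this $D$, which is again determined by $W$. Since $S_k\ge S_0-F_k$, we have $\tau_k\le u_k$ and hence $D\ge a_0+\dots+a_K$. With this bound in place of Lemma~\ref{lem:main}, Steps 1--3 apply unchanged. \qed

\end{document}
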